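# A Short Proof that Corrected Deterministic Policy Gradients Are Asymptotically Exact under Safe Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we give a short proof of a result of Gros and Zanon: under constrained exploration, the deterministic policy gradient estimate is asymptotically exact once the critic is corrected for the mean and covariance of the exploration. The proof consists of one exact identity and one limit taken at a fixed state. It needs no second derivative, no Delta method, no Normal distribution and no bound on the state density. The original argument tacitly exchanges a limit with an average over the states. We state a condition for this exchange, and show by an example that the result is false without one.

## I. Introduction

Reinforcement Learning (RL) improves a control policy using observed transitions and costs. The deterministic policy gradient method [2] does so by following the gradient of the closed-loop cost. This requires the slope of the action-value function with respect to the input, which a critic estimates by fitting the effect of small random perturbations of the input.

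When safety is enforced through hard constraints, as in Model Predictive Control (MPC), these perturbations are in general neither centred nor isotropic. Gros and Zanon therefore inserted a mean correction and a covariance correction in the critic of [2]. Their main result [1, Proposition 1] states that the corrected estimate tends to the true gradient as the exploration vanishes.

Their proof expands the action-value function to second order inside the stationarity condition of the critic, carries the unknown critic weights through this expansion, and removes the remainder by the Delta method [3]. The same route is taken for mixed-integer policies in [4]. A variant for bounded exploration in [5] uses a bounded Hessian and a third-moment estimate.

We first rewrite the estimate by an exact identity whose leading term does not contain the weights. That term is then handled at a single state, using the definition of the derivative and the Cauchy–Schwarz inequality.

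The stationarity condition and the splitting into an affine part and a remainder are shared with [1]. Eliminating a compatible critic through its normal equations is classical for stochastic policies [6], [7], [8]. Recovering a slope by correlating function values with a perturbation is the principle of zeroth-order optimization [9], applied to deterministic policies with Gaussian exploration in [10], [11].

Section II sets the notation. Section III states and proves the result. Section IV checks the conditions on the exploration for the scheme used in [1]. Section V shows that conditions imposed only state by state are insufficient.

## II. Background

This section recalls the setting and the estimator of [1].

### A. Markov Decision Processes and policy gradient

Consider a Markov Decision Process with state $s$, input $a\in\mathbb R^{n_a}$, stage cost $L$ and discount factor $\gamma\in[0,1]$. Fix a deterministic policy $\pi_\theta$ with closed-loop cost $J$, action-value function $Q$ and value function $V(s)=Q(s,\pi_\theta(s))$.

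The input applied to the system is $a=\pi_\theta(s)+e$ and lies in a safe set $\mathbb S(s)$. The law of the exploration $e$ depends on $s$ and on a scale $\sigma>0$. Its conditional mean and covariance are $\eta_e(s)$ and $\Sigma_e(s)$. We write
$$\mathbb E_\sigma[\zeta]=\sum_{t=0}^\infty\gamma^t\,\mathbb E[\zeta(s_t,a_t)]$$
for the discounted expectation along the resulting trajectories, and $\mathbb E_0$ for the one without exploration. "Almost every state" refers to $\mathbb E_0$. Unless otherwise indicated, limits are taken as $\sigma\to0$.

Let $G(s)=\nabla_\theta\pi_\theta(s)$ and $q(s)=\nabla_aQ(s,\pi_\theta(s))$. As in [1], the quantity to be estimated is given by the formula of [2]:
$$\nabla_\theta J=\mathbb E_0[Gq].\tag{1}$$

### B. Corrected estimator

The critic, its weights and the gradient estimate are
$$\hat A^w(s,a)=w^\top GM(e-c),\tag{2}$$
$$w\in\arg\min_w\ \tfrac12\,\mathbb E_\sigma\big[(Q-\hat V-\hat A^w)^2\big],\tag{3}$$
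$$\widehat{\nabla_\theta J}=\mathbb E_\sigma\big[G\,\nabla_a\hat A^w\big]=\mathbb E_\sigma\big[GMG^\top\big]\,w.\tag{4}$$
The symmetric matrix $M$, the vector $c$ and the baseline $\hat V$ are functions of the state. They may also vary with $\sigma$, provided they remain bounded at each state. The cost in (3) is understood to be finite, and its minimizer need not be unique.

### C. Stability and averaging

We call a family of functions $\zeta_\sigma(s)$ *dominated* if $\|\zeta_\sigma(s)\|\le B(s)$ for all feasible $s$ and all small $\sigma$, where $\mathbb E_\sigma[B]$ is bounded for small $\sigma\ge0$. We need the stability assumption of [1] only for functions of the state:
$$\mathbb E_\sigma[\zeta]\to\mathbb E_0[\zeta]\quad\text{for every fixed dominated function }\zeta(s).\tag{5}$$

Under (5), dominated convergence holds in its usual form:
$$\zeta_\sigma\text{ dominated and }\zeta_\sigma\to\zeta\text{ at almost every state}\ \Longrightarrow\ \mathbb E_\sigma[\zeta_\sigma]\to\mathbb E_0[\zeta].\tag{6}$$
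Results of this kind are classical, see e.g. [12]. To verify (6), work componentwise along a sequence $\sigma_n\to0$. For each $j$, (5) gives
$$\limsup_n\mathbb E_{\sigma_n}[\zeta_{\sigma_n}]\le\mathbb E_0\big[\sup\nolimits_{n\ge j}\zeta_{\sigma_n}\big].$$
The right side tends to $\mathbb E_0[\zeta]$ as $j\to\infty$ by Lebesgue's theorem. The same argument applies to $-\zeta_\sigma$.

## III. Estimation under safe exploration

We first list the conditions that bear on the system and on the exploration at each state.

**Assumption 1.**

a. For almost every $s$, the function $Q(s,\cdot)$ is polynomially bounded on $\mathbb S(s)$ and differentiable at $\pi_\theta(s)$.

b. The stability condition (5) holds.

c. For every feasible $s$, $\mathbb E[\|e\|^2\,|\,s]=O(\sigma)$, and $\mathbb E[\|e\|^k\,|\,s]=o(\sigma)$ for all $k>2$.

d. For every feasible $s$,
$$\frac{\eta_e-c}{\sigma}\to0,\qquad\frac{M\Sigma_e}{\sigma}\to I.\tag{7}$$

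*Remark.* These conditions ask less than those used in [1].

- Item a requires only the derivative that already appears in (1). The growth of $\nabla_aQ$ postulated in [1] is used there to bound the Taylor remainder polynomially, and we assume it in that form.
- Items b and d are taken from [1]. The bound on the state density is dropped.
- Item c replaces the requirement that $e$ be a polynomially bounded transformation of a variable $d\sim\mathcal N(0,\sigma\Sigma)$. In [1] this transformation is smooth and vanishes at $d=0$. Hence $\|e\|\le C(\|d\|+\|d\|^p)$ for some $p\ge1$, and $\mathbb E[\|e\|^k\,|\,s]=O(\sigma^{k/2})$. Section IV-B shows that continuity at $d=0$ can replace smoothness.

Up to an additive constant, the cost in (3) at a given state depends on the exploration through two moments:
$$S=\frac1\sigma\,\mathbb E\big[(e-c)(e-c)^\top\,\big|\,s\big],\qquad m=\frac1\sigma\,\mathbb E\big[(e-c)(Q-\hat V)\,\big|\,s\big].\tag{8}$$

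The proof in [1] obtains its limits state by state, and then passes them through $\mathbb E_\sigma$ while handling $w$ as a constant. This step requires a hypothesis, without which the conclusion itself fails (Section V). Option a below spells out the step as it is made in [1]. Option b is an alternative that assumes nothing about $w$ or about the rank of problem (3).

**Assumption 2.** At least one of the following holds for small $\sigma$:

a. $GMm$, $GMG^\top$ and $GMSMG^\top$ are dominated, and $w$ is bounded.

b. $S$ is invertible, and $m^\top S^{-1}m$, $GS^{-1}G^\top$ and $GMSMG^\top$ are dominated.

**Proposition 1.** *If Assumptions 1 and 2 hold, then*
$$\lim_{\sigma\to0}\widehat{\nabla_\theta J}=\nabla_\theta J.$$

*Proof.* **An exact identity.** The normal equations of (3) are
$$\mathbb E_\sigma\big[GMSMG^\top\big]\,w=\mathbb E_\sigma[GMm].\tag{9}$$
Combining them with (4) gives
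$$\widehat{\nabla_\theta J}=\mathbb E_\sigma[GMm]+\mathbb E_\sigma\big[G(I-MS)MG^\top\big]\,w.\tag{10}$$

**The limit at one state.** Fix a state at which Assumption 1a holds. Since $\sigma S=\Sigma_e+(\eta_e-c)(\eta_e-c)^\top$, Assumptions 1c and 1d show that $S$ is bounded and $MS\to I$. We claim that $Mm\to q$.

Let $\xi=Q-V-q^\top e$. For every $\varepsilon>0$ there are $C$ and $k>2$ such that
$$\xi^2\le\varepsilon\|e\|^2+C\|e\|^k.$$
Indeed, the first term suffices near $e=0$ by differentiability, and the second suffices elsewhere by polynomial growth. Since $\varepsilon$ is arbitrary, Assumption 1c yields $\mathbb E[\xi^2\,|\,s]=o(\sigma)$. By the definition of $\xi$,
$$m-Sq=(V-\hat V+q^\top c)\,\frac{\eta_e-c}{\sigma}+\frac1\sigma\,\mathbb E[(e-c)\,\xi\,|\,s].$$
The first term tends to zero by (7). By Cauchy–Schwarz, the squared norm of the second is at most $\operatorname{tr}(S)\,\mathbb E[\xi^2\,|\,s]/\sigma$, which also tends to zero. Thus $Mm=MSq+o(1)\to q$.

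**Averaging.** Under option a, (6) shows that the first expectation in (10) tends to $\mathbb E_0[Gq]=\nabla_\theta J$ and that the second tends to zero. As $w$ is bounded, the result follows.

Under option b, $GMm=(GMS^{1/2})(S^{-1/2}m)$ is again dominated, so the first term of (10) has the same limit. The second term equals $\mathbb E_\sigma[Ru]$, where
$$R=G(I-MS)S^{-1/2},\qquad u=S^{1/2}MG^\top w.$$
Multiplying (9) by $w^\top$ gives $\mathbb E_\sigma[\|u\|^2]=\mathbb E_\sigma[u^\top S^{-1/2}m]$. Two applications of Cauchy–Schwarz then give
$$\|\mathbb E_\sigma[Ru]\|^2\le\mathbb E_\sigma[\|R\|^2]\,\mathbb E_\sigma[\|u\|^2]\le\mathbb E_\sigma[\|R\|^2]\,\mathbb E_\sigma[m^\top S^{-1}m].$$
The last factor is bounded. The family $\|R\|^2=\|GS^{-1/2}-GMS^{1/2}\|^2$ is dominated. It tends to zero at almost every state, because $MS\to I$ and $S^{-1}=(MS)^{-1}M$ is bounded there. Hence $\mathbb E_\sigma[\|R\|^2]\to0$ by (6). ∎

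Assumption 2 can be checked without solving (3) in two common situations.

- Suppose that $M$ is independent of $\sigma$ and $\mathbb E_0[GMG^\top]$ is nonsingular. The bound on $w$ in option a then follows from the domination, since the matrix in (9) tends to $\mathbb E_0[GMG^\top]$ and the right side converges.
- Suppose that $\gamma<1$ and the hypotheses are uniform in the state. By this we mean that Assumptions 1c and 1d hold uniformly, that $G$, $M$ and $V-\hat V$ are uniformly bounded, and that $|Q-V|\le C(\|e\|+\|e\|^p)$ with fixed $C$ and $p\ge1$. Then $S$, $S^{-1}$ and $m$ are uniformly bounded, so option b holds with a constant $B$.

## IV. Optimization-based exploration

In [1], safe inputs are generated by perturbing the cost of an MPC scheme. At a fixed state, the resulting exploration has the form
$$e=h(d),\qquad d\sim\mathcal N(0,\sigma\Sigma),\qquad h(0)=0,\tag{11}$$
with $h:\mathbb R^{n_a}\to\mathbb R^{n_a}$ polynomially bounded. This section treats (11) without the Delta method.

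### A. Mean and covariance corrections

The following is [1, Proposition 2]. We include in $c$ a factor $\sigma$ that is missing from the statement there and present in [4].

**Proposition 2.** *Let $h$ be twice differentiable at $0$, with Jacobian $D$ at that point, and let $D\Sigma D^\top$ be invertible. Then (7) holds for*
$$c=\frac\sigma2\sum_{i,j}\partial_{ij}h(0)\,\Sigma_{ij},\qquad M=(D\Sigma D^\top)^{-1}.$$

*Proof.* Write $d=\sqrt\sigma z$ and $e=\sqrt\sigma Dz+\sigma r_\sigma(z)$. Then $r_\sigma(z)\to\frac12\sum_{i,j}\partial_{ij}h(0)z_iz_j$, and $\|r_\sigma(z)\|$ is bounded by a fixed polynomial in $\|z\|$ for $\sigma\le1$. Dominated convergence gives $\eta_e=\sigma\,\mathbb E[r_\sigma]=c+o(\sigma)$ and $\Sigma_e=\sigma D\Sigma D^\top+o(\sigma)$. ∎

### B. Non-smooth transformations

Assumption 1c holds for (11) as soon as $h$ is continuous at $0$ and $\Sigma_e=O(\sigma)$. The latter follows from (7) when $M$ is independent of $\sigma$, as in [1].

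Indeed, the law of $d$ at scale $\sigma/2$ is at most $2^{n_a/2}$ times its law at scale $\sigma$. Displaying the dependence on the scale, we obtain
$$\|\eta_e(\sigma/2)-\eta_e(\sigma)\|\le2^{n_a/2}\sqrt{\operatorname{tr}\Sigma_e(\sigma)}=O(\sqrt\sigma).$$
Continuity and polynomial growth give $\eta_e\to0$. Summing over the scales $\sigma,\sigma/2,\dots$ then gives $\eta_e=O(\sqrt\sigma)$, so that $\mathbb E[\|e\|^2\,|\,s]=O(\sigma)$.

For $k>2$ and $\varepsilon>0$, continuity and polynomial growth also give $\|e\|^k\le\varepsilon\|e\|^2+C\|d\|^p$ for some $C$ and $p>2$. Hence $\mathbb E[\|e\|^k\,|\,s]=o(\sigma)$.

## V. Illustrative example

We show here that Assumption 2 cannot be omitted, either from Proposition 1 or from the original statement.

Let the states be drawn independently and uniformly from $(0,1)$, regardless of the inputs, and let $\gamma<1$. Take
$$\mathbb S(s)=[-1,1],\qquad L(s,a)=a-a^3,\qquad\pi_\theta(s)=\theta.$$
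At $\theta=0$ we have $V=0$, $Q=a-a^3$ and $\nabla_\theta J=1/(1-\gamma)$. Choose $\hat V=0$, $M=1$ and $c=0$. With $d\sim\mathcal N(0,\sigma)$, let
$$e=\begin{cases}d,&|d|\le s,\\ \operatorname{sign}(d),&|d|>s.\end{cases}$$

The function $Q$ is a polynomial. The state density is bounded and does not depend on the policy, so stability holds for functions of the state. It also holds for bounded functions that are continuous in the input. (It cannot be required of arbitrary functions of the input, since the indicator of $a\ne\pi_\theta(s)$ would then exclude ordinary Normal exploration.)

The exploration is a bounded transformation of $d$, smooth near $d=0$. At every state, $\eta_e=0$ and $\Sigma_e/\sigma\to1$. Thus Assumption 1 holds, as do the stronger smoothness, density and Normality conditions of [1].

However, with expectations taken over $s$ and $d$, problem (3) gives
$$w=\frac{\mathbb E[e^2-e^4]}{\mathbb E[e^2]}.$$
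The numerator lies in $[0,\sigma]$. The denominator is at least $\mathbb P[|d|>s]=\mathbb E[\min(|d|,1)]\sim\sqrt{2\sigma/\pi}$. Therefore
$$\widehat{\nabla_\theta J}=\frac{w}{1-\gamma}\to0\ne\nabla_\theta J.$$
The fit is governed by the shrinking set of states at which the limits (7) have not yet set in.

## VI. Conclusion

This paper derived the asymptotic exactness of the corrected deterministic policy gradient from the identity (10) and a first-order limit at a single state. The argument requires less of the action-value function, the exploration and the state distribution than the proof in [1]. It makes explicit the exchange of limit and average on which that proof relies, and it covers rank-deficient critics.
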